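\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cmp}[1]{\langle #1\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mc}{\operatorname{mc}}
\begin{document}

\title{Two-sided error bounds for linear complementarity problems of Nekrasov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error constant of a linear complementarity problem is a maximum of inverse norms over a cube. For a Nekrasov matrix with positive diagonal, we show that at most $n+1$ explicit vertices of the cube determine this constant within a factor $6\tau+2$, where $\tau$ depends only on the lower triangular part of the matrix. The order of this factor is optimal for polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$. We deduce an error bound, computable in $O(n^3)$ operations, that is exact for $Z$-matrices and has a guaranteed accuracy for all sign patterns. It never exceeds the bound of Li, Dai and Li, or any other bound that uses only the moduli of the entries, and it can be smaller than all of them by an arbitrarily large factor. The corresponding bound for $B$-Nekrasov matrices is also improved.
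\end{abstract}

\section{Introduction}

Given $M=[m_{ij}]\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for $x\in\mathbb R^n$ with
\[
x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0 .
\]
Its uses in game theory, contact mechanics and free boundary problems are described in \cite{BP,CPS}.

Throughout, $N=\{1,\dots,n\}$, $e$ is the vector of ones and $\|\cdot\|$ is the infinity norm. For a matrix $A$ and $d\in[0,1]^n$ we write $D=\diag(d)$ and $A_d=I-D+DA$. If all principal minors of $M$ are positive, then LCP$(M,q)$ has exactly one solution $x^*$, and Chen and Xiang \cite{CX} proved that
\[
\|x-x^*\|\le\kappa(M)\,\|\min\{x,Mx+q\}\|,\qquad
\kappa(M)=\max_{d\in[0,1]^n}\|M_d^{-1}\| .
\]
Upper bounds for $\kappa(M)$ are known for $H$-matrices with positive diagonal \cite{CX,GP10}. For the subclass of Nekrasov matrices they were given by Garc\'ia-Esnaola and Pe\~na \cite{GP14} and by Li, Dai and Li \cite{LDL}, and later refinements appear in \cite{DLBD,LYHLW,OP}. Zamani and Hlad\'ik \cite{ZH} studied the analogous constant for absolute value equations. They showed that it is NP-hard to compute and evaluated it for special classes, including some that arise from $M$-matrices.

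As far as we know, the existing bounds for Nekrasov matrices all ignore the signs of the off-diagonal entries, and none has a guaranteed accuracy. In this paper we prove a two-sided estimate
\[
\ell(M)\le\kappa(M)\le(6\tau+2)\,\ell(M),
\]
where $\ell(M)$ is the maximum of $\|M_d^{-1}\|$ over at most $n+1$ vertices $d$, and $\tau$ is at most the largest numerator in the bound of \cite{LDL} (Theorem~\ref{main}). The factor depends neither on $n$ nor on how small the margins of Nekrasov dominance are. Theorem~\ref{computable} turns this into a computable bound that improves \cite[Theorem 2]{LDL} and every other bound that ignores signs. Section~\ref{sec:hard} shows that the order of the factor $6\tau+2$ is optimal unless $\mathrm P=\mathrm{NP}$, and Section~\ref{sec:B} treats $B$-Nekrasov matrices.

\section{Two-sided bounds for linear complementarity problems of Nekrasov matrices}\label{sec:N}

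A matrix $M$ with nonzero diagonal entries is a \emph{Nekrasov matrix} if $|m_{ii}|>h_i$ for all $i\in N$, where, recursively,
\[
h_i=\sum_{j<i}\frac{|m_{ij}|}{|m_{jj}|}h_j+\sum_{j>i}|m_{ij}| .
\]
In this section $M$ is always a real Nekrasov matrix with positive diagonal. Put
\[
\lambda_i=\min\{m_{ii},1\},\qquad
\eta_i=1+\sum_{j<i}\frac{|m_{ij}|}{\lambda_j}\eta_j,\qquad \eta=\max_{i\in N}\eta_i .
\]
The result to be improved is the following.

\begin{theorem}[{\cite[Theorem 2]{LDL}}]\label{old}
For every such $M$,
\begin{equation}\label{eq:old}
\kappa(M)\le\max_{i\in N}\frac{\eta_i}{\min\{m_{ii}-h_i,1\}} .
\end{equation}
\end{theorem}

Let $\cmp M$ be the comparison matrix of $M$, with diagonal entries $m_{ii}$ and off-diagonal entries $-|m_{ij}|$. We call an upper bound for $\kappa(M)$ a \emph{modulus bound} if it also applies to $\cmp M$ and takes the same value there. Bound \eqref{eq:old} is of this kind, and so is the bound $\|\cmp M^{-1}\diag(\max\{m_{ii},1\})\|$ of \cite{CX}. The same holds for any bound built from the numbers $|m_{ij}|$, whatever parameters it contains. A modulus bound is necessarily at least $\kappa(\cmp M)$. For
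\begin{equation}\label{eq:two}
M=\begin{bmatrix}1&1-\varepsilon\\-1&1\end{bmatrix},\qquad 0<\varepsilon<1,
\end{equation}
we have $\kappa(M)=2$ and $\kappa(\cmp M)=2/\varepsilon$. Hence no refinement among modulus bounds can limit the overestimation, even when $n=\eta=2$.

To take the signs into account, let $T$ be the lower triangular part of $M$, including the diagonal, and let $\Lambda=\diag(\lambda_i)$. Define
\[
v_i=\frac{h_i}{m_{ii}},\qquad \theta=\max_{i\in N}v_i<1,\qquad
\sigma_i=\lambda_iv_i,\qquad
\tau=\max_{d\in[0,1]^n}\|\Lambda T_d^{-1}\| .
\]
The number $\tau$ will be estimated by the recursion
\[
\zeta_i=1+\sum_{j<i}|m_{ij}|p_j,\qquad p_i=\max\Big\{1,\frac{\zeta_i}{m_{ii}}\Big\},\qquad
\mu=\max_{i\in N}\lambda_ip_i .
\]
For $t\ge0$ define $c(t)\in\{0,1\}^n$ by
\[
c_i(t)=\begin{cases}0,& m_{ii}>1\text{ and }\sigma_i<t,\\ 1,&\text{otherwise,}\end{cases}
\qquad\text{and put}\qquad
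\ell(M)=\max_{t\ge0}\|M_{c(t)}^{-1}\| .
\]
These vertices form a chain starting at $c(0)=e$, so there are at most $n+1$ of them. If all $m_{ii}\le1$, then $\ell(M)=\|M^{-1}\|$.

We use three known facts. Each $M_d$ is a Nekrasov matrix \cite[Lemma 1]{LDL}. Nekrasov matrices are nonsingular $H$-matrices (see \cite{CDDL}). A nonsingular $H$-matrix $A$ satisfies Ostrowski's inequality $|A^{-1}|\le\cmp A^{-1}$ (see \cite{Neu}). Since $\cmp{M_d}=\cmp M_d$, they give
\begin{equation}\label{eq:ost}
|M_d^{-1}|\le(\cmp M_d)^{-1},\qquad d\in[0,1]^n .
\end{equation}

The first lemma is standard; compare \cite[Proposition 2.3]{ZH}.

\begin{lemma}\label{vertex}
There are $d\in\{0,1\}^n$ and $f$ with $\|f\|\le1$ such that $\kappa(M)=\|M_d^{-1}f\|$.
\end{lemma}

\begin{proof}
Fix $f$ and all entries of $d$ except $d_i$. By Cramer's rule, each entry of $M_d^{-1}f$ is a quotient of affine functions of $d_i$ whose denominator does not vanish on $[0,1]$. It is therefore monotone in $d_i$, and its modulus is largest at an endpoint. Apply this to each $i$ in turn.
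\end{proof}

Next we need a discrete maximum principle with the weights $v_i$.

\begin{lemma}\label{maxp}
Let $d\in\{0,1\}^n$ and $a\ge0$. Suppose that $(Mw)_i=0$ whenever $d_i=1$, and $|w_i|\le av_i$ whenever $d_i=0$. Then $|w|\le av$.
\end{lemma}

\begin{proof}
The definition of $h_i$ gives $(\cmp Mv)_i=\sum_{j>i}|m_{ij}|(1-v_j)\ge0$. Hence $|M_dw|\le a(I-D)v\le a\cmp M_dv$. By \eqref{eq:ost}, $|w|\le(\cmp M_d)^{-1}|M_dw|\le av$.
\end{proof}

The following lemma rests on the link between $h_i$ and the Gauss--Seidel splitting, which is also the basis of \cite{CDDL}.

\begin{lemma}\label{gs}
If $d\in[0,1]^n$ and $M_dy=T_d\xi$, then $|y-\xi|\le\|y\|\,v$.
\end{lemma}

\begin{proof}
The vector $w=y-\xi$ satisfies $T_dw=D(T-M)y$. Suppose that $|w_j|\le\|y\|v_j$ for all $j<i$. Then row $i$ gives
\[
(1-d_i+d_im_{ii})|w_i|\le d_i\|y\|\Big(\sum_{j<i}|m_{ij}|v_j+\sum_{j>i}|m_{ij}|\Big)=d_im_{ii}\|y\|v_i ,
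\]
so $|w_i|\le\|y\|v_i$. The claim follows by induction.
\end{proof}

\begin{lemma}\label{tri}
Let $d\in[0,1]^n$, $\|f\|\le1$ and $\xi=T_d^{-1}f$.
\begin{enumerate}
\item[(i)] We have $|\xi|\le p$, $\zeta_i\le\eta_i$ for all $i$, and $1\le\tau\le\mu\le\eta$.
\item[(ii)] If $d\in\{0,1\}^n$ and $m_{ii}\le1$, then $|(T\xi)_i|\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $|\xi_j|\le p_j$ for all $j<i$, then
\[
(1-d_i+d_im_{ii})|\xi_i|\le1+d_i(\zeta_i-1)\le(1-d_i+d_im_{ii})p_i .
\]
Thus $|\xi|\le p$, and so $\tau\le\mu$. If $p_j\le\eta_j/\lambda_j$ for all $j<i$, then $\zeta_i\le\eta_i$. Since $\eta_i\ge1$, this implies $p_i\le\eta_i/\lambda_i$. By induction $\zeta_i\le\eta_i$ for all $i$, and $\mu\le\eta$. Choosing $d_1\in\{0,1\}$ with $1-d_1+d_1m_{11}=\lambda_1$ shows that $\tau\ge1$.

(ii) If $d_i=1$, then $|(T\xi)_i|=|f_i|\le1\le\tau$. Let $d_i=0$ and $s=\sum_{j<i}m_{ij}\xi_j$. Then $\xi_i=f_i$, so $|(T\xi)_i|\le1+|s|$. Replace $d_i$ by $1$, and replace $f_i$ by a number $f_i'=\pm1$ with $f_i's\le0$. The new solution $\xi'$ has the same first $i-1$ entries as $\xi$, and $m_{ii}\xi_i'=f_i'-s$. Hence $1+|s|=\lambda_i|\xi'_i|\le\tau$.
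\end{proof}

We can now prove the main result. For $s\ge1$ put
\[
\gamma(s)=\begin{cases}(1+\theta)s,&\text{if all }m_{ii}\le1,\\[2pt]
\big(\sqrt{(1+\theta)s}+\sqrt{\theta(1+s)}\big)^2,&\text{otherwise.}\end{cases}
\]
This function is increasing. Since $\theta<1$ and $(\sqrt a+\sqrt b)^2\le2a+2b$, we have $\gamma(s)\le6s+2$.

\begin{theorem}\label{main}
Let $M$ be a real Nekrasov matrix with positive diagonal. Then
\[
\ell(M)\le\kappa(M)\le\gamma(\tau)\,\ell(M)\le(6\tau+2)\,\ell(M).
\]
\end{theorem}

\begin{proof}
Only the middle inequality needs proof. Write $\ell=\ell(M)$. By Lemma~\ref{vertex} it suffices to bound $x=M_d^{-1}f$, where $d\in\{0,1\}^n$ and $\|f\|\le1$.

\emph{Case 1: all $m_{ii}\le1$.} Put $\xi=T_d^{-1}f$ and $y=M^{-1}T\xi$. Lemma~\ref{tri}(ii) gives $\|y\|\le\tau\|M^{-1}\|=\tau\ell$. Lemma~\ref{gs}, applied at the vertex $e$, gives $|y-\xi|\le\|y\|v$. If $d_i=0$, then $x_i=f_i=\xi_i$, and so $|x_i-y_i|\le\|y\|v_i$. If $d_i=1$, then $(Mx)_i=f_i=(T\xi)_i=(My)_i$. By Lemma~\ref{maxp}, $|x-y|\le\|y\|v$. Hence $\|x\|\le(1+\theta)\tau\ell$.

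\emph{Case 2: arbitrary positive diagonal.} Fix $t$ with $0<t<1/\ell$. Define a vertex $d'\ge d$ by
\[
d_i'=1\quad\text{if }\sigma_i\ge t,\qquad d_i'=d_i\quad\text{if }\sigma_i<t,
\]
and put $y=M_{d'}^{-1}f$ and $\xi=T_{d'}^{-1}f$. By Lemma~\ref{gs} and the definition of $\tau$,
\begin{equation}\label{eq:y}
|y-\xi|\le\|y\|v,\qquad \lambda_i|y_i|\le\tau+\sigma_i\|y\|\quad(i\in N).
\end{equation}
We first bound $y$ by means of the vertex $c=c(t)$, and then compare $x$ with $y$.

We claim that
\begin{equation}\label{eq:claim}
\|M_cy\|\le\tau+t\|y\| .
\end{equation}
There are three kinds of rows.
\begin{itemize}
\item If $c_i=0$, then $\lambda_i=1$, $\sigma_i<t$ and $(M_cy)_i=y_i$. The required estimate follows from \eqref{eq:y}.
\item If $c_i=1$ and $d_i'=1$, then $|(M_cy)_i|=|f_i|\le1\le\tau$.
\item If $c_i=1$ and $d_i'=0$, then $\sigma_i<t$. This forces $m_{ii}\le1$, and hence $h_i=\sigma_i<t$. Also $y_i=f_i=\xi_i$, so
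\[
(M_cy)_i=(My)_i=(T\xi)_i+\sum_{j<i}m_{ij}(y_j-\xi_j)+\sum_{j>i}m_{ij}y_j .
\]
By Lemma~\ref{tri}(ii) and \eqref{eq:y}, the modulus of this is at most $\tau+h_i\|y\|\le\tau+t\|y\|$.
\end{itemize}
This proves \eqref{eq:claim}. As $\|M_c^{-1}\|\le\ell$, we obtain $\|y\|\le\ell(\tau+t\|y\|)$, that is,
\begin{equation}\label{eq:ynorm}
\|y\|\le\frac{\tau\ell}{1-t\ell}.
\end{equation}

Now let $w=x-y$. If $d_i=1$, then $d_i'=1$ and $(Mw)_i=0$. If $d_i=0$ and $\sigma_i<t$, then $d'_i=0$ and $w_i=0$. If $d_i=0$ and $\sigma_i\ge t$, then $1/\lambda_i\le v_i/t$, and \eqref{eq:y} gives
\[
|w_i|\le1+|y_i|\le\frac{1+\tau}{\lambda_i}+v_i\|y\|\le\Big(\frac{1+\tau}{t}+\|y\|\Big)v_i .
\]
By Lemma~\ref{maxp}, $\|w\|\le\theta\big((1+\tau)/t+\|y\|\big)$. Combining this with \eqref{eq:ynorm} and writing $s=t\ell$, we get
\[
\|x\|\le\Big(\frac{(1+\theta)\tau}{1-s}+\frac{\theta(1+\tau)}{s}\Big)\ell\qquad\text{for all }s\in(0,1).
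\]
For $a,b\ge0$, the infimum of $a/(1-s)+b/s$ over $(0,1)$ is $(\sqrt a+\sqrt b)^2$. This completes the proof.
\end{proof}

When the diagonal entries are at most one, a single inverse suffices. The next statement may be compared with \cite[Corollary 1]{LDL}, where the bound for unit diagonal is $\max_i\eta_i/(1-h_i)$.

\begin{corollary}\label{unit}
If $M$ is a real Nekrasov matrix with $0<m_{ii}\le1$ for all $i$, then
\[
\|M^{-1}\|\le\kappa(M)\le(1+\theta)\mu\|M^{-1}\|\le2\eta\|M^{-1}\| .
\]
\end{corollary}

To make sure that nothing is lost against earlier bounds, we also identify the best modulus bound. This is a short application of the classical theory of complementarity problems with $M$-matrices \cite{CPS}, along the lines of the comparison argument in \cite{CX}. Let $z$ be the solution of LCP$(\cmp M,\cmp Me-e)$, and put $u=e+z$. Thus $u$ is the unique vector with
\begin{equation}\label{eq:u}
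\min\{u,\cmp Mu\}=e .
\end{equation}

\begin{lemma}\label{comp}
We have $|M_d^{-1}|e\le u$ for all $d\in[0,1]^n$, and
\begin{equation}\label{eq:chain}
\kappa(M)\le\kappa(\cmp M)=\|u\|\le\max\Big\{1,\max_{i\in N}\frac{\zeta_i}{m_{ii}-h_i}\Big\}
\le\max_{i\in N}\frac{\eta_i}{\min\{m_{ii}-h_i,1\}} .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:u}, $\cmp M_du\ge e$ for every $d$, with equality for some vertex $d^*$. So \eqref{eq:ost} gives $|M_d^{-1}|e\le(\cmp M_d)^{-1}e\le u$, and the second inequality is an equality at $d^*$. Hence $\kappa(M)\le\kappa(\cmp M)=\|u\|$.

Put $K=\|u\|$. The matrices $M$ and $\cmp M$ have the same $v$ and $p$. Lemmas~\ref{gs} and \ref{tri}(i), applied to $\cmp M$ and $d^*$, therefore give $u\le p+Kv$. If $K>1$, choose $i$ with $u_i=K$. Then $(\cmp Mu)_i=1$, and
\[
m_{ii}K\le1+\sum_{j<i}|m_{ij}|(p_j+Kv_j)+K\sum_{j>i}|m_{ij}|=\zeta_i+Kh_i .
\]
This proves the next inequality in \eqref{eq:chain}. The last one follows from $1\le\zeta_i\le\eta_i$.
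\end{proof}

\begin{theorem}\label{computable}
Let $M$ be a real Nekrasov matrix with positive diagonal, and define
\[
\beta(M)=\min\{\|u\|,\ \gamma(\mu)\,\ell(M)\}.
\]
Then:
\begin{enumerate}
\item[(i)] $\kappa(M)\le\beta(M)\le(6\mu+2)\,\kappa(M)\le(6\eta+2)\,\kappa(M)$;
\item[(ii)] $\beta(M)$ is at most every modulus bound, and in particular at most the bound \eqref{eq:old};
\item[(iii)] $\beta(M)=\kappa(M)$ if $M$ is a $Z$-matrix, that is, if $m_{ij}\le0$ for $i\ne j$;
\item[(iv)] $\ell(M)$ and $\beta(M)$ can be computed in $O(n^3)$ arithmetic operations, with two square roots for $\beta(M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{main}, Lemma~\ref{tri}(i) and Lemma~\ref{comp}. Every modulus bound is at least $\kappa(\cmp M)=\|u\|$, which gives (ii). For a $Z$-matrix we have $M=\cmp M$, which gives (iii).

For (iv), the numbers $\sigma_i$, $\theta$ and $\mu$ cost $O(n^2)$ operations. Compute $M^{-1}$, and then replace the rows with $m_{ii}>1$ by the corresponding rows of $I$, one at a time, in increasing order of $\sigma_i$. Every $M_{c(t)}$ occurs in this sequence, and all its members are nonsingular. Each new inverse is obtained in $O(n^2)$ operations from the Sherman--Morrison formula. Finally, Chandrasekaran's algorithm \cite{Ch,CPS} finds $z$ by solving at most $n$ systems with increasing principal submatrices of $\cmp M$. With bordering updates of the inverses, this costs $O(n^3)$ operations in total.
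\end{proof}

\begin{example}
For the matrix \eqref{eq:two} we have $\theta=1-\varepsilon$, $\mu=2$ and $\ell(M)=2/(2-\varepsilon)$. Therefore $\beta(M)=\min\{2/\varepsilon,4\}\le4$. Every modulus bound is at least $2/\varepsilon$, and the true value is $2$.
\end{example}

\begin{example}
The matrix of \cite[Example 1]{LDL} is
\[
M=\begin{bmatrix}5&-0.2&-0.4&-0.5\\-0.1&2&-0.5&-0.1\\-0.5&-0.1&1.5&-0.1\\-0.4&-0.4&-0.8&1.2\end{bmatrix}.
\]
Here \eqref{eq:old} gives $3.6414$, and the bound with $\zeta_i$ in \eqref{eq:chain}, which also costs $O(n^2)$ operations, is about $3.089$. The solution of \eqref{eq:u} is $u=(1,1,\frac{105}{86},\frac{199}{86})^T$, so $\beta(M)=\kappa(M)=\frac{199}{86}\approx2.314$.
\end{example}

\begin{example}
The intermediate vertices $c(t)$ cannot be omitted. For $0<\varepsilon<1$ let
\[
M=\frac1\varepsilon\begin{bmatrix}1&0&0\\-1&1&-(1-\varepsilon)\\0&-1&1\end{bmatrix}.
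\]
Then $v=(0,1-\varepsilon,1-\varepsilon)^T$ and $\mu=1+2\varepsilon$. The ends $e$ and $0$ of the chain give the norms $3$ and $1$. Its middle vertex $(0,1,1)^T$ gives $\ell(M)=\kappa(M)=2+1/\varepsilon$.
\end{example}

\begin{example}
The factor $1+\theta$ in Corollary~\ref{unit} cannot be replaced by a constant less than $2$. Let $P$ have the entries $P_{i,i+1}=1$ for $i<n$ and $P_{n1}=-1$, and zeros elsewhere. For $\rho,\delta\in(0,1)$ put
\[
M=\diag(1,\dots,1,\delta)(I-\rho P).
\]
Then $\theta=\rho$ and $\mu=1+\delta\rho$. Since $P^n=-I$, we have $(I-\rho P)^{-1}=(1+\rho^n)^{-1}\sum_{k<n}\rho^kP^k$, and so $\|M^{-1}\|\le(n-1+1/\delta)/(1+\rho^n)$. The vertex $(1,\dots,1,0)^T$ gives $\kappa(M)\ge1+\rho+\dots+\rho^{n-1}$. Letting $\rho\to1$, then $n\to\infty$, and then $\delta\to0$, we see that $\kappa(M)/(\mu\|M^{-1}\|)$ comes arbitrarily close to $2$.
\end{example}

\section{Limits of efficient bounds for linear complementarity problems of Nekrasov matrices}\label{sec:hard}

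It is natural to ask whether some other efficient estimate can avoid the factor $\tau$ of Theorem~\ref{main}. To answer this, consider a graph with nonnegative rational edge weights $w_{ij}$ of total weight $1$, and let $\mc$ be the largest weight of a cut. We use H\aa stad's $17/16$ inapproximability theorem for Max-Cut in the following form.

\begin{theorem}[\cite{Ha}]\label{hastad}
Given such a graph and a rational number $b>0$, it is NP-hard to distinguish $\mc\le b$ from $\mc\ge1.05\,b$.
\end{theorem}

Since $\mc\ge1/2$ always holds, we may assume that $b\ge1/2$. Encoding cuts in matrix problems is a familiar device \cite{AN,PR}, and so is amplifying a gap by composition. The point below is to keep track of $\tau$ and $\eta$.

\begin{theorem}\label{hard}
Assume that $\mathrm P\ne\mathrm{NP}$, and fix a rational $\theta_0\in[0,1)$. Consider rational Nekrasov matrices with unit diagonal and $\theta=\theta_0$.
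\begin{enumerate}
\item[(i)] If $\varphi$ is a positive function with $\varphi(s)/s\to0$ as $s\to\infty$, then no polynomial-time algorithm computes a number $\ell'$ with $\ell'\le\kappa(M)\le\varphi(\tau)\ell'$.
\item[(ii)] For any constant $C$, no polynomial-time algorithm computes a number $\beta'$ with $\kappa(M)\le\beta'\le C\eta^{1/60}\kappa(M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an instance of Theorem~\ref{hastad}, put $\alpha=0.99/b\le2$, and fix an integer $k\ge1$. We construct a matrix $M=I-A$, so that $M_dx=f$ means $x=f+DAx$.

The first coordinate is $x_0$. It is followed by stages $s=1,\dots,k$. Stage $s$ consists, in this order, of a coordinate $y_{s,i}$ for each node $i$, a coordinate $z_{s,ij}$ for each ordered pair of adjacent nodes, and a coordinate $x_s$. The last two coordinates are $x_{k+1}$ and $x_{k+2}$. The entries of $Ax$ are as follows:
\[
\begin{array}{c|c|c|c|c|c}
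x_0&y_{s,i}&z_{s,ij}&x_s\ (1\le s\le k)&x_{k+1}&x_{k+2}\\\hline
0&x_{s-1}&y_{s,i}-y_{s,j}&\alpha\sum_{(i,j)}w_{ij}z_{s,ij}&x_k+\theta_0x_{k+2}&x_{k+1}
\end{array}
\]
All $h_i$ vanish except the last two, which equal $\theta_0$. Thus $M$ belongs to the stated class, and for fixed $k$ it has polynomial size.

Let $d$ be a vertex, with entries indexed like the coordinates, and let $\|f\|\le1$. Then $|y_{s,i}|\le|x_{s-1}|+1$ and
\[
\big|z_{s,ij}-d_{s,ij}(d_{s,i}-d_{s,j})x_{s-1}\big|\le3 .
\]
Consider the sum $\sum_{(i,j)}w_{ij}d_{s,ij}(d_{s,i}-d_{s,j})$. Its positive terms add up to at most the weight of the cut defined by $(d_{s,i})_i$, and the same holds for the moduli of its negative terms. Since $\sum_{(i,j)}w_{ij}=2$, it follows that
\begin{equation}\label{eq:stage}
|y_{s,i}|,\ |z_{s,ij}|\le|x_{s-1}|+3,\qquad |x_s|\le13+\alpha\,\mc\,|x_{s-1}| .
\end{equation}

Suppose that $\mc\le b$. Then $\alpha\mc\le0.99$, so $|x_s|\le1300$ for $0\le s\le k$. Moreover $|x_{k+2}|\le1+|x_{k+1}|$ and $|x_{k+1}|\le1301+\theta_0|x_{k+2}|$. By Lemma~\ref{vertex},
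\begin{equation}\label{eq:no}
(1-\theta_0)\kappa(M)\le1303 .
\end{equation}

Suppose instead that $\mc\ge1.05\,b$, so that $\alpha\mc\ge\omega:=1.0395$. For $0\le s\le k$, let $X_s$ be the maximum of $|x_s|$ over all vertices $d$ and all $f$ with $\|f\|\le1$. Then $X_0=1$. The value $x_{s-1}$ does not depend on the entries of $d$ and $f$ in stage $s$, so we may choose these freely. Take $f=0$ there, let $(d_{s,i})_i$ define a maximum cut, put $d_{s,ij}=1$ exactly when $d_{s,i}>d_{s,j}$, and let the entry of $d$ at $x_s$ be $1$. This gives $x_s=\alpha\mc\,x_{s-1}$. Hence $X_s\ge\omega X_{s-1}$, and $X_k\ge\omega^k$.

Taking $d=1$ and $f=0$ in the last two coordinates gives $x_{k+1}=x_k/(1-\theta_0)$, so $(1-\theta_0)\kappa(M)\ge X_k$. Next, $\Lambda=I$, so $\tau=\kappa(T)$, and $T$ is the same construction with $\theta_0=0$. Lemma~\ref{vertex} and \eqref{eq:stage} therefore give $X_k\le\tau\le X_k+3\le4X_k$. Altogether,
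\begin{equation}\label{eq:yes}
(1-\theta_0)\kappa(M)\ge\max\{\omega^k,\tau/4\},\qquad\tau\ge\omega^k .
\end{equation}

For (i), choose $k$ so that $s/\varphi(s)>4\cdot1303$ whenever $s\ge\omega^k$. Then $(1-\theta_0)\ell'$ is at most $1303$ in case \eqref{eq:no} and greater than $1303$ in case \eqref{eq:yes}. Thus $\ell'$ would distinguish the two cases.

For (ii), let $\eta(\cdot)$ denote the number $\eta_i$ attached to a coordinate. We have
\[
\eta(y_{s,i})=1+\eta(x_{s-1}),\qquad \eta(z_{s,ij})=3+2\eta(x_{s-1}),\qquad \eta(x_s)\le13+8\eta(x_{s-1}).
\]
So all the values in stage $s$ are at most $(20\cdot8^s-13)/7$. The last two coordinates add at most $2$, and hence $\eta\le3\cdot8^k$. Consequently $(1-\theta_0)\beta'$ is at most $1303\,C(3\cdot8^k)^{1/60}$ in case \eqref{eq:no} and at least $\omega^k$ in case \eqref{eq:yes}. As $8^{1/60}<1.036<\omega$, a sufficiently large constant $k$ separates the two cases.
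\end{proof}

By part (i), the factor in Theorem~\ref{main} has the best possible order in $\tau$. By part (ii), a power of $\eta$ is unavoidable in Theorem~\ref{computable}(i). We do not determine the best exponent of $\eta$, which lies between $1/60$ and $1$.

\section{A sharper bound for linear complementarity problems of $B$-Nekrasov matrices}\label{sec:B}

Let $n\ge2$. For a real matrix $M$, put $r_i^+=\max\{0,m_{ij}:j\ne i\}$ and write
\[
M=B^++r^+e^T .
\]
Following \cite{GP16}, $M$ is a \emph{$B$-Nekrasov matrix} if the $Z$-matrix $B^+$ is a Nekrasov matrix with positive diagonal. It was shown in \cite[Theorem 4]{LDL} that $\kappa(M)$ is then at most $n-1$ times the bound \eqref{eq:old} for $B^+$. The proof uses a factorization from \cite{GP16} that gives $\kappa(M)\le(n-1)\kappa(B^+)$. We use the same factorization, but estimate it entry by entry. No lower bound is claimed for this class.

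\begin{theorem}\label{BN}
Let $M$ be a $B$-Nekrasov matrix. Let $u$ solve $\min\{u,B^+u\}=e$, and let $g=(B^+)^{-1}r^+$. Then
\begin{equation}\label{eq:BN}
\kappa(M)\le\max_{i\in N}\Big(u_i+\frac{g_i}{1+g_i}\max\{0,\,e^Tu-2u_i\}\Big)\le(n-1)\,\kappa(B^+).
\end{equation}
In particular, this bound is never larger than that of \cite[Theorem 4]{LDL}.
\end{theorem}

\begin{proof}
Write $B=B^+$ and fix $d\in[0,1]^n$. Then $M_d=B_d(I+ae^T)$ with $a=B_d^{-1}Dr^+$. We have $g\ge0$, $B_d^{-1}\ge0$ and $B_dg=(I-D)g+Dr^+\ge Dr^+$. Hence $0\le a\le g$.

Let $\|f\|\le1$ and $y=B_d^{-1}f$, so that $|y|\le u$ by Lemma~\ref{comp}. By the Sherman--Morrison formula, $x=M_d^{-1}f$ has the entries
\[
x_i=(1-t_i)y_i-t_i\sum_{j\ne i}y_j,\qquad 0\le t_i=\frac{a_i}{1+e^Ta}\le\frac{g_i}{1+g_i}<1 .
\]
Therefore $|x_i|\le u_i+t_i(e^Tu-2u_i)$, which proves the first inequality. The $i$th term of the maximum in \eqref{eq:BN} is at most $\max\{u_i,\sum_{j\ne i}u_j\}\le(n-1)\|u\|$, and $\|u\|=\kappa(B^+)$ by Lemma~\ref{comp}.
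\end{proof}

\begin{example}
For the matrix of \cite[Example 3]{LDL},
\[
B^+=\begin{bmatrix}\frac12&-\frac16&-\frac16&0\\[2pt]0&\frac45&-\frac35&0\\[2pt]-1&0&1&-\frac16\\[2pt]0&0&-\frac14&\frac14\end{bmatrix},\qquad
r^+=\Big(\frac12,\frac15,0,\frac34\Big)^T .
\]
We find $u=(\frac{215}{18},\frac{27}2,\frac{49}3,\frac{61}3)^T$ and $g=(\frac{43}9,5,\frac{19}3,\frac{28}3)^T$, and \eqref{eq:BN} gives $\kappa(M)\le43.56$. The bound in \cite{LDL} is $126$. Any bound obtained by multiplying an upper estimate of $\kappa(B^+)$ by $n-1$ is at least $61$.
\end{example}

\end{document}
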